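# The Markov structure of noisy dynamical systems via Hessian scores and entropy balance

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical models for spatially extended dynamical systems rest on the premise that each state variable, given its neighbors, is nearly independent of the others. Here we prove a quantitative form of this premise for lattice diffusions with finite-range drift and uniformly bounded moments. We do not assume reversibility, weak coupling, mixing or log-concavity, and no constant depends on the number of sites. At noise level $\sigma$, the part of the normalized log-density gradient that is not explained by the variables within distance $R$ is $O(\log(2/\sigma)/R)$ on average over the sites. This rate is optimal for $R\le1/\sigma$. The range of the dependence therefore grows at most logarithmically as the noise vanishes, however chaotic the drift. We also show that the Hessian conditional independence score has bounded row sums, decays with distance, and can be estimated from a sample whose size does not depend on the dimension. The locality bound extends to nonlinear filtering distributions. All of the hypotheses hold for the stochastic Lorenz-96 system with arbitrary forcing.

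## 1 Introduction

Let $Z=(Z_j)_{j\in V}$ be the state of a system with $d$ sites on a lattice, evolving according to
$$
dZ_j=b_j(Z)\,dt+\sqrt2\,\sigma\,dW_j,\qquad j\in V. \tag{1}
$$
Here the $W_j$ are independent Brownian motions, and $b_j$ depends only on sites near $j$. Let $\pi$ be a stationary density. If $b$ is a gradient and the process is reversible, then $\sigma^2\nabla\log\pi=b$, so $\pi$ is a Markov random field with the same range as the drift. For a driven system there is no such formula, and every variable may depend on every other. Our aim is to determine how much of the Markov structure survives.

The question comes from Baptista et al. (2021). They measure the conditional dependence of $Z_i$ and $Z_j$ by the *Hessian score*
$$
\Omega_{ij}=\mathbb E\,|\partial_i\partial_j\log\pi(Z)|^2,
$$
and they learn a graph by thresholding an estimate of it. For the chaotic Lorenz-96 system with $d=15$, they find a banded graph and assert that a short-range Markov field approximates the invariant law well. Such an approximation underlies localized transport filters (Spantini et al., 2022). Spatial decay of $\nabla^2\log\pi$ is also the structural hypothesis of localized diffusion models (Gottwald et al., 2025).

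Earlier results of this kind need some form of weak dependence. Stationary laws of irreversible lattice dynamics are known to be Gibbsian at high noise (Lebowitz et al., 1990). Gottwald et al. (2025) prove Hessian decay along the Ornstein–Uhlenbeck flow from a strongly log-concave Markov field. Rosa-Ruiz et al. (2026) derive decay of conditional mutual information from mixing assumptions. The time-uniform analyses of localized filters by Rebeschini and van Handel (2015) and Cheng et al. (2026) assume weak interactions between sites or subsystems. Chen et al. (2019) bound covariances, which describe marginal and not conditional dependence. In the other direction, noise can create long-range conditional dependence (Hu et al., 2025), and conditional mutual information can decay only algebraically (Chen and Grover, 2026). We know of no bound on the conditional dependence of a strongly coupled chaotic system that is uniform in $d$. This paper makes three contributions.

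First, we show that locality of the drift and moment bounds suffice. The gradient of $\log\pi$ is approximately local on the length scale $\log(2/\sigma)$, and we identify the optimal worst-case rate. The thresholded Hessian score defines a graph of bounded degree, whose edges at most sites are confined to the same scale.

Second, we draw two statistical consequences. The Hessian score can be learned with a sample size independent of $d$ and without a parametric model. The locality bound also survives conditioning on a stream of observations.

Third, we verify the hypotheses for the stochastic Lorenz-96 system. This proves a quantitative form of the assertion of Baptista et al. at every forcing and for arbitrarily small positive noise.

Several ingredients are borrowed. Bounding a bulk entropy production by a boundary term is the free energy method of Holley and Stroock (1981), and the resulting balance is the information-flow identity of Horowitz and Esposito (2014). Applied across a sharp cut, it gives the length scale $1/\sigma$. The new step is to replace the cut by a layer in which the resolution degrades geometrically. A commutator estimate in the manner of DiPerna and Lions (1989) then charges a bounded cost to each dyadic scale.

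Section 2 fixes the setting and bounds the rows of $\Omega$. Section 3 states the locality theorem, its consequences and its optimality. Sections 4 and 5 concern learning and filtering, Section 6 treats Lorenz-96, and Section 7 discusses what remains open. The appendices contain the proofs.

## 2 Measures of locality

Let $V$ be a subset of a discrete torus $(\mathbb Z/\ell\mathbb Z)^D$ with the $\ell^\infty$ distance, and let $d=|V|$. This covers all finite subsets of $\mathbb Z^D$. For an integer $R\geq1$, let $N_R(i)$ be the set of sites within distance $R$ of $i$. Throughout,
$$
0<\sigma\le1,\qquad \lambda=\log(2/\sigma),\qquad \mathcal L=\sigma^2\Delta+b\cdot\nabla .
$$
A probability measure is *stationary* if $\mathcal L\varphi$ has mean zero for every $\varphi\in C_c^\infty$. For smooth $b$, such a measure has a smooth positive density $\pi$. We write $Z\sim\pi$, and $\|\cdot\|_p$ denotes the $L^p$ norm of a random variable or vector.

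**Assumption 1.** The drift $b$ is smooth and $\pi$ is stationary. There are integers $r,m\ge1$ and a constant $L$ such that, for every $j$, the function $b_j$ depends only on $z_{N_r(j)}$ and
$$
|\partial^\alpha b_j(z)|\le L\Big(1+\max_{k\in N_r(j)}|z_k|\Big)^m\quad(|\alpha|\le2),\qquad \mathbb E|Z_j|^{4m}\le L .
$$

This assumption is in force throughout. The letter $C$ denotes constants that depend only on $(D,r,m,L)$, and in particular not on $d$ or $\sigma$. We call the system *homogeneous* if $V$ is the whole torus and $\pi$ is translation invariant. In that case the site averages in Sections 3 and 4 can be replaced by any single site.

Besides $\Omega$, we use the *gradient score* $s=\nabla\log\pi(Z)$. For $N=N_R(i)$, a bandwidth $h\ge0$ and an independent standard Gaussian vector $G$, define the localization error
$$
\mathcal E_i(R,h)=\big\|s_i-\mathbb E[s_i\mid Z_N+hG_N]\big\|_2^2,\qquad \mathcal E_i(R)=\mathcal E_i(R,0).
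$$
Since $\mathbb E[s_i\mid Z_N]$ is the gradient score of the marginal on $N$,
$$
\mathcal E_i(R)=\mathbb E\,\Big|\partial_i\log\frac{\pi(Z_i\mid Z_{-i})}{\pi(Z_i\mid Z_{N\setminus i})}\Big|^2 .
$$
Thus $\mathcal E_i(R)=0$ exactly when $Z_i$ is independent of $Z_{V\setminus N}$ given $Z_{N\setminus i}$.

Our first result shows that the natural normalizations are $\sigma^4\Omega_{ij}$ and $\sigma^2\mathcal E_i$.

**Theorem 2.** *For every site $i$,*
$$
\sigma^4\sum_{j\in V}\Omega_{ij}\le\sum_{j\in V}\mathbb E|\partial_ib_j(Z)|^2\le C,\qquad \sigma^2\,\mathbb E s_i^2\le(\sigma^4\Omega_{ii})^{1/2}\le C .
$$

The proof is in Appendix A. The first inequality is an equality in the reversible case. It is an infinitesimal form of the comparison between two stationary laws in Bogachev et al. (2014). It implies that the graph with edges $\{\sigma^4\Omega_{ij}>\tau\}$ has maximum degree at most $C/\tau$, but it says nothing about where the edges lie.

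**Remark 3 (Gaussian case).** If $b(z)=Az$ with $A$ stable, then $\pi=\mathcal N(0,\sigma^2\Lambda^{-1})$, where
$$
\Lambda A+A^\top\Lambda+2\Lambda^2=0. \tag{2}
$$
Here $\sigma^4\Omega_{ij}=\Lambda_{ij}^2$, and Theorem 2 says that each column of $\Lambda$ is no longer than the same column of $A$. Even for banded $A$, the matrix $\Lambda$ is generally dense.

## 3 Locality of the stationary distribution

### 3.1 The gradient score

The following theorem is our main result.

**Theorem 4.** *For all $R\ge1$ and $0\le h\le\sigma$,*
$$
\frac{\sigma^2}{d}\sum_{i\in V}\mathcal E_i(R,h)\le C\Big(\frac{\log(2/\sigma)}{R}+\frac h\sigma\Big). \tag{3}
$$
*Moreover, there is a density $\rho$, Markov with respect to the graph joining sites at distance at most $R$, such that*
$$
\frac{\sigma^2}{d}\,\mathbb E\,|\nabla\log(\pi/\rho)(Z)|^2\le C\,\frac{\log(2/\sigma)}{R}.
$$

The proof is in Appendix B, and its idea is as follows. In a stationary state, noise produces entropy at rate $\sigma^2\mathbb E|s|^2$, and the drift removes it at the equal rate $-\mathbb E\operatorname{div}b$. The second rate is a sum of local terms. The same balance holds for an observer who sees only one block of sites, up to a correction at its boundary. The blocks must therefore account for almost all of $\mathbb E|s|^2$. By orthogonality, they account for almost all of $s$.

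A boundary site can contribute up to $C/\sigma$ to the correction. To avoid this cost, we blur the outermost sites of the block at scale $1$, the next at scale $1/2$, and so on down to $\sigma$. Each site then contributes $O(1)$, and the layer has width $O(\lambda)$.

### 3.2 The Hessian score and conditional mutual information

Both measures of conditional dependence considered by Baptista et al. (2021) inherit this locality.

**Theorem 5.** *For all $R\ge1$, with an empty maximum read as zero,*
$$
\frac1d\sum_{i\in V}\ \max_{j\notin N_R(i)}\sigma^4\Omega_{ij}\le C\Big(\frac{\log(2/\sigma)}{R}\Big)^{1/2}. \tag{4}
$$
*For $R\ge2$, with a constant $C_\sigma$ that may also depend on $\sigma$,*
$$
\frac1d\sum_{i\in V}I\big(Z_i;Z_{V\setminus N_R(i)}\mid Z_{N_R(i)\setminus i}\big)\le C_\sigma(\log R)^{-2/(3m+9)}. \tag{5}
$$

The proof is in Appendix C. For a homogeneous system, (4) shows that the graph $\{\sigma^4\Omega_{ij}>\tau\}$ has no edge longer than $C\tau^{-2}\log(2/\sigma)$. The bound (5) does not need the logarithmic Sobolev inequality that Baptista et al. use to pass from $\Omega$ to mutual information.

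### 3.3 Optimality

Neither the logarithm nor the power of $R$ in (3) can be improved, even for linear drifts.

**Theorem 6.** *There are absolute constants $L$ and $c>0$ with the following property. For every $\sigma\in(0,1]$ and every integer $1\le R\le1/\sigma$, some linear system satisfies Assumption 1 with $D=m=1$, $r=2$ and this $L$, and has*
$$
\frac{\sigma^2}d\sum_i\mathcal E_i(R)\ge c\min\Big\{1,\frac\lambda R\Big\},\qquad
\frac1d\sum_i\max_{j\notin N_R(i)}\sigma^4\Omega_{ij}\ge c\min\Big\{1,\frac\lambda R\Big\}^2 .
$$

Theorem 2 gives $\sigma^2\mathcal E_i(R)\le C$. The worst-case normalized error is therefore of exact order $\min\{1,\log(2/\sigma)/R\}$ for $R\le1/\sigma$. The length scale in (4) is optimal as well.

The example is constructed in Appendix D. It amplifies noise in one chain and feeds the result into two identical damped chains. Corresponding sites of these two chains are conditionally dependent although they lie far apart.

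## 4 Learning the Markov structure

Let $z^1,\dots,z^n$ be an i.i.d. sample from $\pi$. For each site $i$, set $N=N_R(i)$ and form the kernel estimate $n^{-1}\sum_l\mathcal N(z^l_N,h^2I)$. For $j\in N$, let $\widehat\Omega_{ij}$ be the Hessian score of this density. For $j\notin N$, set $\widehat\Omega_{ij}=0$.

**Proposition 7.** *Let $\eta\in(0,1)$, $R=\lceil\lambda\eta^{-4}\rceil$ and $h=\sigma\eta^4$. There is $n_0=n_0(\eta,\sigma,D,r,m,L)$, independent of $d$, such that for $n\ge n_0$,*
$$
\frac1d\sum_{i\in V}\mathbb E\max_{j\in V}\sigma^4|\widehat\Omega_{ij}-\Omega_{ij}|\le C\eta .
$$

The proof is in Appendix C. Suppose that we select the neighbors of $i$ by the rule $\sigma^4\widehat\Omega_{ij}>\tau$. Outside an expected fraction $C\eta/\tau$ of the sites, the rule selects every $j$ with $\sigma^4\Omega_{ij}\ge2\tau$ and none with $\sigma^4\Omega_{ij}\le\tau/2$. By comparison, the consistency result of Baptista et al. fixes $d$ and assumes that $\pi$ lies in a given parametric family. The present estimator never fits the joint density.

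## 5 Filtering distributions

Data assimilation requires the law of the state given observations. Let $Z(t)$ be a stationary solution of (1) with law $\pi$. At each time $k=0,1,\dots$ we observe variables $O_j^k$, $j\in V$. We assume that they are independent given the trajectory, that the conditional law of $O_j^k$ depends only on $Z_j(k)$, and that $I(Z_j(k);O_j^k)\le L$. This allows unobserved sites, and Gaussian observation noise with variance bounded below.

Let $\pi_t$ be the conditional density of $Z(t)$ given the observations up to time $t$. We approximate $\partial_i\log\pi_t(Z(t))$ by a function of $Z_{N_R(i)}(t)$ and of the observations made in $N_R(i)$ up to time $t$. Let $\mathcal E^t_i(R)$ be the least mean squared error of such an approximation.

**Theorem 8.** *For all integers $R,T\ge1$,*
$$
\frac{\sigma^2}{dT}\int_0^T\sum_{i\in V}\mathcal E_i^t(R)\,dt\le C\log(2/\sigma)\Big(\frac1R+\frac1T\Big).
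$$

The proof is in Appendix E. On average, both distant states and distant observations can be discarded when evaluating the gradient score of the filter. No stability of the filter is assumed.

## 6 Example: the Lorenz-96 system

Let $V=\mathbb Z/d\mathbb Z$ with $d\ge4$. The drift of Lorenz (1996) is
$$
b_j(z)=(z_{j+1}-z_{j-2})z_{j-1}-z_j+F .
$$

**Theorem 9.** *For every $F\in\mathbb R$, $d\ge4$ and $\sigma\in(0,1]$, the invariant law of this system is homogeneous. It satisfies Assumption 1 with $D=1$, $r=m=2$ and $L$ depending only on $F$. In particular, for every $i$ and every $j\notin N_R(i)$,*
$$
\frac{\mathcal E_i(R)}{\mathbb E s_i^2}\le C_F\,\frac{\log(2/\sigma)}R,\qquad
\frac{\Omega_{ij}}{\Omega_{ii}}\le C_F\Big(\frac{\log(2/\sigma)}R\Big)^{1/2},\qquad
\sum_k\frac{\Omega_{ik}}{\Omega_{ii}}\le C_F .
$$

The global energy balance controls only second moments uniformly in $d$. Appendix F obtains eighth moments from weighted local energies, adapting an idea used for damped fluid equations on unbounded domains (Zelik, 2013).

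## 7 Discussion

Approximate Markov structure is a general property of local dynamics with noise. It follows from stationarity, and does not require the system to forget its past. Some noise is necessary, since every law is stationary when $b=0$ and $\sigma=0$. The amount of noise, however, enters the localization radius only through its logarithm. Three questions remain.

**Sharper rates.** The rate (3) is optimal in the stated range. The best exponent in (4) lies between $1/2$ and $2$. We have not optimized (5) or made $n_0$ explicit. A particular system such as Lorenz-96 may have much faster decay.

**Global divergences.** Theorem 4 compares $\pi$ with a Markov field in Fisher divergence, and Theorem 5 compares single-site conditional laws. We do not prove closeness of the joint laws in relative entropy per site.

**Degenerate noise.** Our entropy balance needs noise at every site. We do not know whether the result persists when only some sites are forced.

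## Appendix A. Proof of Theorem 2 and derivative bounds

We use the following published result (Bogachev and Röckner, 1995; Bogachev et al., 2015, Section 3.1).

**(F1)** Suppose that a probability measure $\mu$ on $\mathbb R^k$ and a field $\beta\in L^2(\mu)$ satisfy $\int(\sigma^2\Delta\varphi+\beta\cdot\nabla\varphi)\,d\mu=0$ for all $\varphi\in C_c^\infty$. Then $\mu$ has a $W^{1,1}$ density with $\nabla\log\mu\in L^2(\mu)$. The field $\sigma^2\nabla\log\mu$ is the orthogonal projection of $\beta$ onto the closure of the gradients of test functions. In particular,
$$
\sigma^2\int|\nabla\log\mu|^2d\mu=\int\beta\cdot\nabla\log\mu\,d\mu .
$$

Our integrations by parts use the fact that $\int\partial_vf=0$ whenever $f$ and its weak derivative $\partial_vf$ are integrable. Write $\mathcal L^*f=\sigma^2\Delta f-\operatorname{div}(bf)$.

**Lemma 10.** *Let $w$ be a smooth function and $U$ a smooth field with $\mathcal L^*(\pi w)=\operatorname{div}(\pi U)$. Suppose that $(1+|b|)w$ and $U$ belong to $L^1(\pi)$. Then, for every lower semicontinuous $\chi\ge0$,*
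$$
\sigma^4\,\mathbb E[\chi(w)|\nabla w|^2]\le\mathbb E[\chi(w)|U|^2].
$$

*Proof.* By monotone convergence we may take $\chi$ continuous with compact support. We may also assume that the right side is finite. Choose $\Psi$ with $\Psi''=\chi$, so that $\Psi'$ is bounded. Since $\mathcal L^*\pi=0$, the chain rule gives
$$
\mathcal L^*(\pi\Psi(w))-\operatorname{div}(\pi\Psi'(w)U)=\pi\chi(w)\big(\sigma^2|\nabla w|^2-U\cdot\nabla w\big).
$$
Integrate against a standard cutoff $\zeta_n(z)=\zeta(z/n)$. The left side gives $\mathbb E[\Psi(w)\mathcal L\zeta_n+\Psi'(w)U\cdot\nabla\zeta_n]$, which tends to zero. On the right, use $U\cdot\nabla w\le\sigma^2|\nabla w|^2/2+|U|^2/(2\sigma^2)$ and Fatou's lemma. ∎

*Proof of Theorem 2.* For a fixed vector $v$, put $w_k=\partial_v^k\pi/\pi$. Differentiating $\mathcal L^*\pi=0$ gives
$$
\mathcal L^*(\pi w_1)=\operatorname{div}(\pi\,\partial_vb),\qquad
\mathcal L^*(\pi w_2)=\operatorname{div}\big(\pi(2w_1\partial_vb+\partial_v^2b)\big). \tag{6}
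$$
By (F1), $w_1\in L^2$. Take $v$ to be the coordinate vector $e_i$ and apply Lemma 10 with $\chi=1$. This is the first inequality. At most $(2r+1)^D$ components of $\partial_ib$ are nonzero, which gives the second. Finally, $\mathbb Es_i^2=-\mathbb E\,\partial_is_i\le\Omega_{ii}^{1/2}$. ∎

**Lemma 11.** *For $1\le|\alpha|\le3$, we have $\|\partial^\alpha\pi/\pi\|_{6/|\alpha|}\le C\sigma^{-|\alpha|}$.*

*Proof.* By polarization it suffices to bound $w_1,w_2,w_3$ when $v$ is a sum of at most three signed coordinate vectors. For such $v$, both $\partial_vb$ and $\partial_v^2b$ have $L^4$ norm at most $C$. Let $f$ and $g$ be $w_1$ and $w_2$ clipped to $[-M,M]$. In each estimate below we let $M\to\infty$.

Lemma 10 gives $\|\nabla w_1\|_2\le C\sigma^{-2}$. Integrating by parts,
$$
\|f\|_4^4\le\mathbb E[f^3w_1]\le3\|f\|_4^2\,\|\partial_vw_1\|_2 .
$$
Hence $\|w_1\|_4\le C/\sigma$, and $w_2=\partial_vw_1+w_1^2$ lies in $L^2$. Apply Lemma 10 to the first equation in (6) with $\chi(x)=x^2$, and to the second with $\chi=1$. This gives
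$$
\|w_1\nabla w_1\|_2+\|\nabla w_2\|_2\le C\sigma^{-3}.
$$
Two more integrations by parts, the second using $\pi w_2=\partial_v(\pi w_1)$, give
$$
\|f\|_6^6\le\mathbb E[f^5w_1]\le5\|f\|_6^3\,\|w_1\partial_vw_1\|_2,\qquad
\|g\|_3^3\le\mathbb E[g|g|w_2]\le2\|g\|_3\|\partial_vw_2\|_2\|w_1\|_6 .
$$
Thus $\|w_1\|_6\le C/\sigma$ and $\|w_2\|_3\le C/\sigma^2$. The bound on $w_3=\partial_vw_2+w_1w_2$ follows from Hölder's inequality. ∎

## Appendix B. Proof of Theorem 4

**Step 1: blocks and layers.** If $\ell\le R$, take $V$ as a single block. Otherwise, cut each of the $D$ coordinate cycles into $\lceil\ell/R\rceil$ arcs of at most $R$ points, and rotate the cuts uniformly at random. The blocks are the products of arcs, intersected with $V$. Each block has diameter at most $R$, and each edge of a cycle is cut with probability at most $2/R$.

For a site $j$ in a block $B$, define its layer by
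$$
k_j=\lceil\operatorname{dist}(j,V\setminus B)/r\rceil-1\in\{0,1,\dots,\infty\}.
$$
If $k_j\ge1$, then $N_r(j)\subset B$, and every site of $N_r(j)$ has layer at least $k_j-1$. Let $K=\lfloor\log_2(1/\sigma)\rfloor$, so that $\sigma\le2^{-K}<2\sigma$. The event $k_j\le K+1$ requires a cut within distance $r(K+2)$ of $j$. Therefore
$$
\mathbb P(k_j\le K+1)\le4Dr(K+2)/R\le C\lambda/R. \tag{7}
$$

**Step 2: graded blurring.** Fix the partition and set
$$
Y_j=Z_j+\varepsilon_jG_j,\qquad
\varepsilon_j=\begin{cases}2^{-k_j},&k_j\le K,\\ h,&k_j>K.\end{cases}
$$
For $j\in B$, let $\bar s_j=\mathbb E[s_j\mid Y_B]$. Integration by parts in $z_j$ gives $\mathbb E[\varphi(Y_B)\bar s_j]=-\mathbb E[\partial_j\varphi(Y_B)]$. Hence $\bar s_B$ is the gradient score of $Y_B$. If $\varepsilon_j>0$, integration by parts in $G_j$ shows also that $\bar s_j=-\mathbb E[G_j\mid Y_B]/\varepsilon_j$. Consequently,
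$$
\|\bar s_j\|_2\le\min\{\|s_j\|_2,\ 1/\varepsilon_j\}. \tag{8}
$$
Every $\varepsilon_j$ is at least $h$, and $B\subset N_R(j)$. Thus $Y_B$ can be generated from $(Z+hG)_{N_R(j)}$ by discarding coordinates and adding independent noise. It follows that
$$
\mathcal E_j(R,h)\le\|s_j-\bar s_j\|_2^2=\|s_j\|_2^2-\|\bar s_j\|_2^2 . \tag{9}
$$

**Step 3: entropy balance.** Since $b\in L^1(\pi)$, stationarity extends to bounded smooth test functions with bounded derivatives. Apply it to $z\mapsto\varphi(z_B+(\varepsilon G)_B)$ and average over $G$. This shows that the law of $Y_B$ satisfies the hypothesis of (F1) with $\beta=\mathbb E[b_B(Z)\mid Y_B]$. Applying (F1) to this law and to $\pi$ gives
$$
\sigma^2\sum_{j\in B}\|\bar s_j\|_2^2=\sum_{j\in B}\mathbb E[b_j(Z)\bar s_j],\qquad
\sigma^2\sum_{j\in V}\|s_j\|_2^2=\sum_{j\in V}\mathbb E[b_j(Z)s_j].
$$
Sum the first identity over the blocks and subtract it from the second:
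$$
\sigma^2\sum_{j\in V}\|s_j-\bar s_j\|_2^2=\sum_{j\in V}\kappa_j,\qquad \kappa_j=\mathbb E[b_j(Z)(s_j-\bar s_j)]. \tag{10}
$$

**Step 4: the commutator.** We claim that
$$
|\kappa_j|\le C\,(1+\sigma\|s_j\|_2)\big(\mathbf 1_{\{k_j\le K+1\}}+h/\sigma\big). \tag{11}
$$
If $k_j=0$, then $\varepsilon_j=1$. Using $\mathbb E[b_js_j]=-\mathbb E\,\partial_jb_j$ and (8), we get $|\kappa_j|\le\mathbb E|\partial_jb_j|+\|b_j\|_2\le C$.

If $k_j\ge1$, then $b_j(Y)$ is a function of $Y_B$, so $\mathbb E[b_j(Y)\bar s_j]=-\mathbb E\,\partial_jb_j(Y)$. Hence
$$
\kappa_j=\mathbb E[\partial_jb_j(Y)-\partial_jb_j(Z)]+\mathbb E[(b_j(Y)-b_j(Z))\bar s_j].
$$
Put $\bar\varepsilon_j=\max_{l\in N_r(j)}\varepsilon_l$. The mean value theorem and Assumption 1 give $|\kappa_j|\le C\bar\varepsilon_j(1+\|\bar s_j\|_2)$. There are three cases.

- If $1\le k_j\le K$, then $\bar\varepsilon_j\le2\varepsilon_j$, and we use $\|\bar s_j\|_2\le1/\varepsilon_j$.
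- If $k_j=K+1$, then $\bar\varepsilon_j\le2\sigma$, and we use $\|\bar s_j\|_2\le\|s_j\|_2$.
- If $k_j\ge K+2$, then $\bar\varepsilon_j=h$, and we again use $\|\bar s_j\|_2\le\|s_j\|_2$.

This proves (11).

**Step 5: conclusion.** By Theorem 2, $\sigma\|s_j\|_2\le C$. Combining (9)–(11) and averaging over the partition with (7) proves (3).

For the last assertion, take $h=0$ and a partition for which (10) is at most its average. Let $\rho$ be the product of the block marginals of $\pi$. Its gradient score at $j\in B$ is $\mathbb E[s_j\mid Z_B]$, which approximates $s_j$ at least as well as $\bar s_j$ does. ∎

## Appendix C. Proofs of Theorem 5 and Proposition 7

*Proof of (4).* Fix $i$, $N=N_R(i)$ and $0<h\le\sigma$. Let $p$ be the density of $Y=Z_N+hG_N$. Let $\Omega^{R,h}_{ij}$ be the Hessian score of $p$ for $j\in N$, and zero otherwise.

For $|\alpha|\le3$ supported in $N$, integration by parts gives $(\partial^\alpha p/p)(Y)=\mathbb E[(\partial^\alpha\pi/\pi)(Z)\mid Y]$. The bounds of Lemma 11 therefore hold for $p$ too. By Hölder's inequality, every derivative of order $1\le k\le3$ of $\log\pi$ or $\log p$ has $L^{6/k}$ norm at most $C\sigma^{-k}$.

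Set $u=\partial_i\log\pi(Z)-\partial_i\log p(Z_N+hG_N)$, so that $\|u\|_2^2=\mathcal E_i(R,h)$. For any $j\in V$, integration by parts in $z_j$ gives
$$
\|\partial_ju\|_2^2=-\mathbb E[u(\partial_j^2u+s_j\partial_ju)]\le\|u\|_2\big(\|\partial_j^2u\|_2+\|s_j\|_6\|\partial_ju\|_3\big)\le C\sigma^{-3}\|u\|_2 .
$$
The triangle inequality, Jensen's inequality and (3) now yield
$$
\frac1d\sum_i\max_j\ \sigma^4\Big|\Omega_{ij}^{1/2}-(\Omega^{R,h}_{ij})^{1/2}\Big|^2\le C\Big(\frac\lambda R+\frac h\sigma\Big)^{1/2}. \tag{12}
$$
Restrict the maximum to $j\notin N_R(i)$ and let $h\to0$. ∎

*Proof of Proposition 7.* Both $\sigma^4\Omega_{ij}$ and $\sigma^4\Omega_{ij}^{R,h}$ are at most $C$. By (12), the site average of $\max_j\sigma^4|\Omega_{ij}-\Omega_{ij}^{R,h}|$ is at most $C\eta$. It remains to control the sampling error uniformly.

For a law $\mu$ on $\mathbb R^N$, let $J(\mu)$ be the $(i,j)$ Hessian score of $p=\mu*\mathcal N(0,h^2I)$. We have
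$$
\partial_i\partial_j\log p(Y)=h^{-2}\big(\operatorname{Cov}(G_i,G_j\mid Y)-\delta_{ij}\big),
$$
and the fourth moment of this variable is at most $Ch^{-8}$. Under weak convergence of $\mu$, the density $p$ and its derivatives converge pointwise, and $p$ converges in $L^1$. Hence $J$ is bounded and weakly continuous.

The laws satisfying the moment bound of Assumption 1 form a weakly compact set. Suppose that $\mu_n\to\mu$ in this set, and let $\widehat\mu_n$ be the empirical law of $n$ draws from $\mu_n$. By Chebyshev's inequality, $\widehat\mu_n\to\mu$ weakly in probability, so $\mathbb E|J(\widehat\mu_n)-J(\mu_n)|\to0$. A subsequence argument makes the convergence uniform over the set. Since $|N|\le(2R+1)^D$, the required $n_0$ does not depend on $d$. ∎

*Proof of (5).* In this proof, constants may depend on $\sigma$. Apply Lemma 10 with
$$
w=\frac{\pi(\cdot+ae_i)}{\pi},\qquad U=w\,(b(\cdot+ae_i)-b),\qquad \chi(x)=x^{-2}\mathbf 1_{\{x>0\}}.
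$$
This gives $\sigma^2\|s(Z+ae_i)-s(Z)\|_2\le\|b(Z+ae_i)-b(Z)\|_2$. Hence, for $M\ge1$, the variable $X=\int_{-2M}^{2M}|s_i(Z+ae_i)|\,da$ has mean at most $CM^{m+1}$.

Let $p=\pi(\cdot\mid Z_{-i})$ and $q=\pi(\cdot\mid Z_{N_R(i)\setminus i})$ be the two conditional densities of $Z_i$, and let $A=[-M,M]$. For $x>0$, consider the event
$$
|Z_i|\le M,\qquad p(A)\ge1/2,\qquad X\le x .
$$
Its complement has probability at most $C(M^{-2}+M^{m+1}/x)$. On the event, $\log p$ oscillates by at most $x$ on $A$, so $p\ge e^{-x}/(4M)$ there. By Cauchy–Schwarz,
$$
\operatorname{osc}_A\log\frac pq\le\Big(8M^2e^x\int\Big|\Big(\log\frac pq\Big)'\Big|^2p\Big)^{1/2}.
$$
Also $\mathrm{TV}(p,q)\le p(A^c)+q(A^c)+\operatorname{osc}_A\log(p/q)$. Thus $\theta=\mathbb E\,\mathrm{TV}(p,q)$ satisfies
$$
\theta\le C\big(M^{-2}+M^{m+1}/x+Me^{x/2}\mathcal E_i(R)^{1/2}\big). \tag{13}
$$

The mutual information in (5) is $\mathbb Ef$, where $f=\log(p/q)(Z_i)$. We have $\sup p\le\int|p'|=\mathbb E[|s_i|\mid Z_{-i}]$, which has bounded mean. We also have
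$$
\mathbb P(q(Z_i)<e^{-t})\le\mathbb P(|Z_i|>e^{t/2})+2e^{-t/2}\le Ce^{-t/2}.
$$
These two bounds give $\|f_+\|_2\le C$. For $0<y\le1$, the definition of total variation gives $(1-e^{-y})\mathbb P(f>y)\le\theta$. Hence $\mathbb Ef\le y+C(\theta/y)^{1/2}$, and optimizing in $y$ gives $\mathbb Ef\le C\theta^{1/3}$. In particular $\mathbb Ef\le C$, so we may assume that $R$ is large.

By (3), all but a fraction $CR^{-1/2}$ of the sites have $\mathcal E_i(R)\le R^{-1/2}$. For these sites, take $x=M^{m+3}=\frac14\log R$ in (13). This gives $\theta\le C(\log R)^{-2/(m+3)}$, and (5) follows. ∎

## Appendix D. Proof of Theorem 6

Set $M=8R$, $q=2M-1$, $\gamma=\min\{\frac12,\frac\lambda{48R}\}$ and $\eta=\gamma/64$. From (2), any stable drift matrix $A$ has $\operatorname{tr}\Lambda=-\operatorname{tr}A$. Moreover, the eigenvalue of $\Lambda$ at a unit eigenvector $v$ equals $-v^\top Av$.

**A chain with balanced gain and loss.** Let $A_0$ be the tridiagonal matrix indexed by $0,\dots,q$ with
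$$
(A_0)_{kk}=\gamma\,\frac{q-2k}q,\qquad (A_0)_{k+1,k}=-(A_0)_{k,k+1}=\frac{\sqrt{(k+1)(q-k)}}q .
$$
In the standard orthonormal basis of symmetric tensors, $e^{tA_0}$ is the restriction of $(e^{tP/q})^{\otimes q}$, where $P=\begin{pmatrix}\gamma&-1\\1&-\gamma\end{pmatrix}$. The flow of $P$ preserves $x_1^2+x_2^2-2\gamma x_1x_2$. Therefore
$$
\|e^{tA_0}\|^2\le\Big(\frac{1+\gamma}{1-\gamma}\Big)^q\le e^{3\gamma q}\le\frac2\sigma .
$$
Let $A=A_0-\eta I$, with corresponding matrix $\Lambda$. Since $\Lambda^{-1}=2\int_0^\infty e^{tA}e^{tA^\top}dt$ and $\operatorname{tr}A_0=0$,
$$
\|\Lambda^{-1}\|\le\frac2{\sigma\eta},\qquad\operatorname{tr}\Lambda=2M\eta=\frac{\gamma M}{32}. \tag{14}
$$
Write the state of this chain as $(S,E)$, its first and last $M$ coordinates. Number the coordinates of $E$ by $a=1,\dots,M$.

Let $A'$ be the block of $A$ on $E$, with corresponding matrix $\Lambda'$. The symmetric part of $-A'$ is diagonal with entries in $[\eta,2\gamma]$, and $-\operatorname{tr}A'\ge\gamma M^2/q\ge\gamma M/2$. Hence
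$$
\eta I\preceq\Lambda'\preceq2\gamma I,\qquad\sum_{a>R}\Lambda'_{aa}\ge\frac{\gamma M}2-2\gamma R=\frac{\gamma M}4 . \tag{15}
$$

**The system.** Let $E'$ be an independent chain with drift $A'$, and set $X^\pm=(E\pm E')/\sqrt2$. This change of variables is orthogonal, so $(S,X^+,X^-)$ solves a linear equation of the form (1) with $d=3M$. Its interaction graph consists of three paths, with the last site of $S$ joined to $X_1^+$ and $X_1^-$.

Place $X_a^+$ at the site $a\in\mathbb Z$. Place $S_{M-1},X_1^-,S_{M-2},X_2^-,\dots$ at the sites $0,-1,-2,-3,\dots$. The drift then has range $2$ and bounded coefficients. By (14) and (15), every variance is at most $2\sigma/\eta$. This is bounded by an absolute constant because $1/\gamma\le70R$ and $\sigma R\le1$. Thus Assumption 1 holds.

**The lower bounds.** At the site $a$ we have $\sigma^2\mathbb Es_a^2=(\Lambda_{aa}+\Lambda'_{aa})/2$. If $a>R$, then $N_R(a)$ contains only coordinates of $X^+$. Hence $\|\mathbb E[s_a\mid Z_{N_R(a)}]\|_2^2\le(\operatorname{Cov}(X^+)^{-1})_{aa}$.

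Since $\operatorname{Cov}(X^+)\succeq\operatorname{Cov}(E)/2$, the Schur complement formula gives $\sigma^2\operatorname{Cov}(X^+)^{-1}\preceq2\Lambda_{EE}$. By (14) and (15),
$$
\sigma^2\sum_{a>R}\mathcal E_a(R)\ge\frac{\gamma M}8-2\operatorname{tr}\Lambda=\frac{\gamma M}{16}.
$$
For $a>R$, the variables $X_a^+$ and $X_a^-$ are more than $R$ apart. Their normalized Hessian score is $(\Lambda'_{aa}-\Lambda_{aa})^2/4$. By (14), (15) and Cauchy–Schwarz, these scores sum to at least $\gamma^2M/256$. Dividing by $d$ proves both bounds. ∎

## Appendix E. Proof of Theorem 8

Write $\mathsf H$ for differential entropy. We use the time-dependent form of (F1).

**(F2)** Let $(\mu_t)_{0\le t\le1}$ be a weakly continuous curve of probability measures solving $\partial_t\mu=\sigma^2\Delta\mu-\operatorname{div}(\beta\mu)$, with $\iint|\beta|^2d\mu_t\,dt<\infty$. Suppose that $\mu_0$ has finite second moment and finite entropy. Then $\iint|\nabla\log\mu_t|^2d\mu_t\,dt<\infty$, and
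$$
\mathsf H(\mu_1)-\mathsf H(\mu_0)=\iint\big(\sigma^2|\nabla\log\mu_t|^2-\beta\cdot\nabla\log\mu_t\big)\,d\mu_t\,dt .
$$
The finiteness is in Bogachev et al. (2015, Section 7.4). The identity is the Wasserstein chain rule for the velocity $\beta-\sigma^2\nabla\log\mu_t$ (Ambrosio et al., 2008, Sections 8.3 and 10.1).

Use the partition and blurring of Appendix B with $h=0$, keeping $G$ fixed in time. Let $B^\circ=\{j\in B:k_j>K\}$ be the unblurred part of $B$. Let $\mathcal O_t$ be the observations up to time $t$, and let $\mathcal O_t^B$ be those made in $B^\circ$. Now put $s=\nabla\log\pi_t(Z(t))$ and $\bar s_j=\mathbb E[s_j\mid Y_B(t),\mathcal O_t^B]$.

The integrations by parts in Steps 2 and 4 hold conditionally on the observations. Thus $\bar s_B$ is the gradient score of $Y_B(t)$ given $\mathcal O^B_t$. The bounds (8) and (11) remain valid, and $\mathcal E_j^t(R)\le\|s_j-\bar s_j\|_2^2$. Define
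$$
\Phi_t=\sum_B\mathsf H(Y_B(t)\mid\mathcal O_t^B)-\mathsf H(Z(t)\mid\mathcal O_t).
$$
Entropy is subadditive, conditioning reduces it, and adding independent noise increases it. Hence $\Phi_t\ge0$. Before the first observation, $\mathsf H(Y_B)\le C|B|$ by the moment bound. The isoperimetric inequality of Stam (1959) and Theorem 2 give
$$
\mathsf H(Z)\ge-\frac d2\log\frac{\mathbb E|\nabla\log\pi|^2}{d}\ge-Cd\lambda .
$$
Therefore $\Phi_{0-}\le Cd\lambda$. Each round of observations carries information at most $Ld$, so all the conditional entropies are finite.

**Between observations.** By Itô's formula, the conditional laws of $Z$ and $Y_B$ satisfy the equation in (F2), with drifts $b$ and $\mathbb E[b_B\mid Y_B,\mathcal O^B_t]$. Thus, in integrated form,
$$
\frac{d\Phi_t}{dt}=-\sigma^2\sum_j\|s_j-\bar s_j\|_2^2+\sum_j\kappa_j .
$$

**At an observation.** Let $O$ be the new observations and $\mathcal O$ the earlier ones. The jump of $\Phi$ is
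$$
I(Z;O\mid\mathcal O)-\sum_BI(Y_B;O_{B^\circ}\mid\mathcal O^B).
$$
Because the observation channel acts independently on the sites,
$$
I(Z;O\mid\mathcal O)\le\sum_BI(Z_{B^\circ};O_{B^\circ}\mid\mathcal O)+\sum_{j:\,k_j\le K}I(Z_j;O_j\mid\mathcal O).
$$
For any set $A$, the vector $O_A$ is independent of $\mathcal O$ given $Z_A$. Removing earlier observations from the conditioning can therefore only increase these terms. Since $Y_{B^\circ}=Z_{B^\circ}$, the jump is at most $L\,\#\{j:k_j\le K\}$.

**Conclusion.** Apply the same accounting to $\mathsf H(Z(t)\mid\mathcal O_t)$ alone. This quantity never exceeds its initial value $\mathsf H(\pi)$, so
$$
\sigma^2\int_0^T\sum_j\|s_j\|_2^2\,dt\le LdT-T\,\mathbb E\operatorname{div}b\le CdT .
$$
By (7) and (11), the integral of $\sum_j\kappa_j$ and the sum of the jumps are each at most $CdT\lambda/R$ on average over the partition. Together with $\Phi_{T-}\ge0$ and $\Phi_{0-}\le Cd\lambda$, this proves the theorem. ∎

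## Appendix F. Proof of Theorem 9

Put $T_j=z_{j-1}z_jz_{j+1}$, so that $z_jb_j=T_j-T_{j-1}-z_j^2+Fz_j$. The cubic terms telescope, and every power of $1+|z|^2$ is a Lyapunov function. Since the noise is nondegenerate, there is a unique invariant law, and all its moments are finite for fixed $d$. Uniqueness implies translation invariance. We must bound $\mathbb EZ_0^8$ independently of $d$ and $\sigma$.

For $M\ge1$, let
$$
\omega_j=e^{-\operatorname{dist}(j,0)/(8M)},\qquad Q=\sum_j\omega_jz_j^2 .
$$
Then $\sum_j\omega_j\le24M$, and $|\omega_j-\omega_{j+1}|\le\omega_l/(4M)$ for $l\in\{j-1,j,j+1\}$. Using $3|T_j|\le|z_{j-1}|^3+|z_j|^3+|z_{j+1}|^3$, we obtain
$$
2\sum_j(\omega_j-\omega_{j+1})T_j\le\frac1{2M}\sum_j\omega_j|z_j|^3\le\frac Q2+\Gamma,\qquad
\Gamma=\frac1{2M}\sum_j\omega_j|z_j|^3\mathbf 1_{\{|z_j|>M\}} .
$$
With $a=48(F^2+1)$ and $2Fz\le z^2/2+2F^2$, it follows that
$$
\mathcal LQ\le-Q+aM+\Gamma,\qquad|\nabla Q|^2\le4Q,\qquad\mathbb E\Gamma\le12\,\mathbb E\big[|Z_0|^3\mathbf 1_{\{|Z_0|>M\}}\big].
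$$

Choose $\Psi$ with $\Psi'(x)=(1+e^{-(x-5aM)/8})^{-1}$, so that $\Psi''\le\Psi'/8$. From $\mathbb E\,\mathcal L\Psi(Q)=0$ we get $\mathbb E[\Psi'(Q)(Q/2-aM)]\le\mathbb E\Gamma$. Since $\Psi'\le e^{-aM/8}$ on $[0,4aM]$,
$$
\tfrac14\mathbb E[\Psi'(Q)Q]\le\mathbb E[\Psi'(Q)(aM-Q/4)]+\mathbb E\Gamma\le aMe^{-aM/8}+\mathbb E\Gamma .
$$
Now $Q\ge z_0^2$, and $\Psi'\ge1/2$ on $[5aM,\infty)$. Hence
$$
\mathbb E\big[Z_0^2\mathbf 1_{\{Z_0^2\ge5aM\}}\big]\le8aMe^{-aM/8}+96\,\mathbb E\big[|Z_0|^3\mathbf 1_{\{|Z_0|>M\}}\big].
$$
Multiply by $3M^2$ and integrate over $M\ge1$:
$$
(5a)^{-3}\,\mathbb EZ_0^8\le C_F+\mathbb EZ_0^2+96\,\mathbb EZ_0^6 .
$$
Since $\mathbb EZ_0^8$ is finite, Hölder's inequality bounds it in terms of $F$ alone. This verifies Assumption 1.

Finally, $\operatorname{div}b=-d$, so (F1) and homogeneity give $\sigma^2\mathbb Es_i^2=1$. Theorem 2 then gives $\sigma^4\Omega_{ii}\ge1$. The three stated bounds follow from (3), (4) and Theorem 2. ∎
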